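# How Often Must a Projection Be Rebuilt? Three Regret Regimes for Piecewise-Stationary Linear Bandits with Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large recommender systems score their candidates through a low-dimensional projection of the features. Replacing the projection means re-encoding the catalog, so it is done rarely. We study the resulting regret in a linear contextual bandit with $n$ features, $T$ rounds, and at most $S$ stationary pieces. The player sees the candidates through a $d\times n$ matrix and may use $k$ such matrices, random or learned. The full context of the played arm is revealed afterward. The contexts may react to past recommendations, but the matrices are secret.

For a fixed number of arms, known $S$, $d\le n/2$, and $T\gtrsim Sn^3$, we determine the minimax dynamic regret up to logarithmic factors, for every $k$ outside two windows of logarithmic width. It is $T\min\{1,\sqrt{S/k}\}$ for $k\lesssim Sn/d$. It is $\frac{Sn^2}{k\sqrt d}\sqrt{ST}$ for $(Sn/d)\ln T\lesssim k\lesssim Sn$. It reaches the uncompressed rate $\sqrt{nST}$ for $k\gtrsim Sn\ln T$. We also bound the exponent of $T$ when all other parameters are fixed. It equals $\frac12+(1+o(1))\frac{Sn}{2kd}$ when $1\ll d\ll n$ and $kd\gg Sn$.

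## I. Introduction

A recommender system chooses among many items, each described by a long feature vector. To respond quickly, it can store a short projection of every vector and score the candidates from these projections. Ghoorchian, Kortukov, and Maghsudi [1] study this design in a non-stationary linear bandit. Their policy, D-LinTS-RP, draws one random $d\times n$ matrix and runs discounted Thompson sampling on the projected contexts. The aim is to trade computation against regret through the reduced dimension $d$. For fixed $d$, however, their regret bound grows at least linearly with the horizon.

A deployed system has a second resource: it can learn a new projection from its logs. This is expensive, because every stored vector must be recomputed. The system also faces providers and users who respond to what it recommends. The trade-off therefore has two parameters. *What is the smallest regret attainable with $k$ projections of dimension $d$ when the contexts react to the recommendations?*

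We answer this question for environments with at most $S$ stationary pieces, where $S$ is known and the context of the played arm is revealed after each round. For a fixed number of arms, $d\le n/2$, and $T\gtrsim Sn^3$, the answer is as follows.

| Number of projections | Minimax dynamic regret, up to logarithms |
|---|---|
| $k\lesssim Sn/d$ | $T\min\{1,\sqrt{S/k}\}$ |
| $(Sn/d)\ln T\lesssim k\lesssim Sn$ | $\dfrac{Sn^2}{k\sqrt d}\sqrt{ST}$ |
| $k\gtrsim Sn\ln T$ | $\sqrt{nST}$ |

There are two separate thresholds. The total number of rows, $kd$, decides whether the regret is linear or of order $\sqrt T$. The number of projections alone decides whether compression is free. Matching the uncompressed regret takes about $Sn$ projections, whether $d=1$ or $d=n/2$.

Both sides of the middle regime come from one mechanism. To defeat a projection, the environment must move its contexts toward the kernel. This motion exposes new directions, which the player learns before the next rebuild. Our policy forces the motion by keeping most of its rows unused and releasing them in blocks. Our lower bound approaches the kernel while exposing as few directions as possible.

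The rest of this section gives the model and reviews earlier work. Section II describes the policy, Section III states the bounds, and Section IV concludes. All proofs are in the Appendix.

### A. Problem Setting and Notations

There are $A\ge2$ arms, $n\ge2$ features, and $T\ge3$ rounds. Round $t$ proceeds as follows.

1. The player keeps or replaces its matrix $P_t\in\mathbb R^{d\times n}$. A replacement is called a *rebuild*. At most $k-1$ rebuilds are allowed. Their times and the new matrices may depend on all earlier observations and on private randomness.
2. The environment chooses a parameter $\theta_t^*$ and contexts $x_{1,t},\dots,x_{A,t}$ in the unit ball of $\mathbb R^n$.
3. The player observes $z_{a,t}=P_tx_{a,t}$ for every arm $a$ and selects $a_t$.
4. The player observes $x_t:=x_{a_t,t}$ and the reward $r_t=x_t^\top\theta_t^*+\eta_t$. The noise $\eta_t$ is conditionally zero-mean and $1$-sub-Gaussian.

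The environment's choices, including the noise, are functions of its own randomness and of the arms played so far. It never sees the matrices or the player's randomness. This is the usual adaptive model for linear bandits [6], [7]. We require that $\theta_{t+1}^*\ne\theta_t^*$ for at most $S-1$ values of $t$. The player knows $S$ and $T$, but not the change points.

The expected dynamic regret is

$$\mathbb E[\mathcal R(T)]=\mathbb E\sum_{t=1}^T\Big(\max_a x_{a,t}^\top\theta_t^*-x_t^\top\theta_t^*\Big).\tag{1}$$

Let $\mathcal R^*$ be the infimum over policies of the supremum of (1) over environments. It is non-increasing in $d$ and $k$.

We write $\ell=\ln T$, $\|\cdot\|$ for the Euclidean norm, and $\|y\|_V^2=y^\top Vy$. The symbols $c$ and $C$ denote positive universal constants whose values may change between occurrences.

### B. Related Works

CBRAP [2] and D-LinTS-RP [1] use a single random projection. Matrix sketching methods [3], [4] compress the covariance matrix, but they read the full contexts and update the sketch continually. Retraining a representation less often than the linear model on top of it is common in practice [5]. To our knowledge, no earlier work gives matching regret bounds in terms of both $d$ and $k$.

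With uncompressed contexts, inverse gap weighting [8], [9] gives stationary regret $\tilde O(\sqrt{AnT})$. Jin [10] improves the dependence on $A$. Non-stationary linear bandits are treated in [11], [12], among others. Our policy uses inverse gap weighting and, in the spirit of [11], restarts when a consistency test fails.

The closest bandit results limit the number of policy updates. Abbasi-Yadkori, Pál, and Szepesvári [6] show that $O(n\ln T)$ updates suffice, by waiting for a determinant to double. Our third regime adapts that argument. Ruan, Yang, and Zhou [13] show that nearly this many updates are necessary for adversarial contexts, and our lower bound on the exponent uses geometric scales in a similar spirit. The rate $T/\sqrt k$ is known from switching-constrained convex optimization [14]. In these models the whole policy is frozen between updates. Here only the projection is frozen, and learning continues in every round. This lowers the threshold for square-root regret by a factor $d$ and creates the middle regime.

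Hardt and Woodruff [15] proved that adaptive queries break linear sketches of the Euclidean norm. Ahmadian, Cohen, and Stemmer [16] gave an attack with $\tilde O(d^2)$ queries, and Cohen and Stemmer [17] showed that this many defeat every estimator. The failure of a single projection in our model is the counterpart of these results. Like earlier attacks, ours correlates the responses with injected noise, through an identity of the fingerprinting type [18]. Its new feature is that it stays close to a small subspace, which limits what a learning opponent gains from being attacked.

Keeping fresh randomness in reserve is the idea behind sketch switching [19]. Our policy combines it with a determinant argument that charges every released block to information gained about the parameter.

## II. Decision-Making Strategy

We call the policy LinHR, for linear bandit with hidden rows. It takes positive integers $N$ and $m$ with $Nm\le n$ and $(N-1)m<d$. For $k\ge S$, it sets

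$$\Lambda=T^{\frac{Sn+2}{(k-S+1)N}},\qquad \Theta=\frac{32\Lambda n}{m},\qquad \gamma=\sqrt{\frac{AT}{N\Theta\ell(Sn+k)}}.\tag{2}$$

**Estimation.** Restarts divide time into *epochs*. Each epoch starts from $\hat\theta=0$ and $V=I$, and runs recursive least squares on the played contexts:

$$V_{t+1}=V_t+x_tx_t^\top,\qquad \hat\theta_{t+1}=\hat\theta_t+V_{t+1}^{-1}x_t\,(r_t-x_t^\top\hat\theta_t).\tag{3}$$

The difficulty is that $x_{a,t}^\top\hat\theta_t$ cannot be computed from an outdated projection.

**Projection.** The lifetime of one projection is a *segment*. At its start, the policy stores the current pair $(w,U)=(\hat\theta_t,V_t)$. It draws $Nm$ uniformly random orthonormal rows and groups them into blocks $G_1,\dots,G_N\in\mathbb R^{m\times n}$. The projection consists of

$$w^\top,\quad G_1U^{-1/2},\quad\dots,\quad G_{N-1}U^{-1/2},$$

padded with zero rows. Every block is initially *hidden*: its coordinates are stored, but they do not influence any decision.

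**Scoring.** Let $F$ stack the blocks released so far in the segment. Write $\tilde x=U^{-1/2}x$, and let $\Sigma_t$ be the sum of $\tilde x_s\tilde x_s^\top$ over the earlier rounds of the segment. Put $\Pi=I-F^\top F$ and $Z_t=I+F\Sigma_tF^\top$. The policy reconstructs $\tilde x_{a,t}$ by ridge regression on its released coordinates:

$$\hat x_{a,t}=\big(F^\top+\Pi\Sigma_tF^\top Z_t^{-1}\big)F\tilde x_{a,t}.$$

When $F$ is empty, $\hat x_{a,t}=0$. The score of arm $a$ is

$$\hat y_{a,t}=\operatorname{clip}_{[-1,1]}\big(w^\top x_{a,t}+(\hat\theta_t-w)^\top U^{1/2}\hat x_{a,t}\big).\tag{4}$$

Before clipping, this is a linear function of $z_{a,t}$. Let $\hat a$ maximize the score. Each arm $a\ne\hat a$ is played with probability

$$\pi_a=\frac1{A+\gamma(\hat y_{\hat a,t}-\hat y_{a,t})},\tag{5}$$

and $\hat a$ receives the remaining probability.

**Releasing.** After playing, the policy computes the reconstruction error $\xi_t=\tilde x_t-\hat x_{a_t,t}$. When the accumulated squared error reaches $\Theta$, it releases the next block. Releases divide a segment into *stages*. The release of $G_N$ ends the segment.

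**Restarting.** For an interval $\mathcal I$, let $\mathcal L_{\mathcal I}(\vartheta)=\sum_{s\in\mathcal I}(r_s-x_s^\top\vartheta)^2$. Let $J$ count the segments started in the current epoch. The epoch continues as long as some $\vartheta$ in the unit ball satisfies

$$\mathcal L_{\mathcal I}(\vartheta)\le\min_{\|\vartheta'\|\le1}\mathcal L_{\mathcal I}(\vartheta')+7n\ell\quad\text{for all intervals }\mathcal I\text{ of the epoch so far},\tag{6}$$

$$\sum_{s\text{ in the epoch so far}}(\hat y_{a_s,s}-x_s^\top\vartheta)^2\le300N\Theta\ell(n+J).\tag{7}$$

This is a convex feasibility problem.

> **Algorithm 1: LinHR**
>
> Start an epoch and a segment, and set a counter to zero. For $t=1,\dots,T$:
>
> 1. Observe the $z_{a,t}$, compute (4), and draw $a_t$ from (5).
> 2. Observe $x_t$ and $r_t$. Add $\|\xi_t\|^2$ to the counter and perform the update (3).
> 3. If (6)–(7) are infeasible, reset the counter and start a new epoch and segment.
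> 4. Otherwise, if the counter is at least $\Theta$, reset it and release the next block. If that block is $G_N$, start a new segment.
>
> If a $(k+1)$-th segment is requested, *halt* and play arbitrarily from then on.

Scoring the projected candidates takes $O(Ad)$ operations per round. The remaining learning computations do not depend on $A$, and we make no attempt to minimize them.

## III. Theoretical Analysis

The first theorem is our main result.

**Theorem 1 (Three regimes).** *There are universal constants $c,C>0$ such that the following holds. Let $1\le d\le n/2$ and $T\ge CSn^3$, and define*

$$\Psi=\begin{cases}T\min\{1,\sqrt{S/k}\}&\text{if }k\le Sn/(8d),\\[4pt] \dfrac{Sn^2}{k\sqrt d}\sqrt{ST}&\text{if }CSn\ell/d\le k\le cSn,\\[8pt] \sqrt{nST}&\text{if }k\ge CSn\ell.\end{cases}$$

*In each of these cases, $c\Psi\le\mathcal R^*\le C\sqrt A\,\ell^{3/2}\Psi$.*

The next theorem describes the passage from linear to square-root regret.

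**Theorem 2 (Regret exponent).** *Fix $A$, $n$, $S$, $d<n$, and $k\ge S$. Let $b=\lfloor n/(d+1)\rfloor$. Then*

$$\frac12+\frac1{2\lceil k/(Sb)\rceil}\le\liminf_{T\to\infty}\frac{\ln\mathcal R^*}{\ln T}\le\limsup_{T\to\infty}\frac{\ln\mathcal R^*}{\ln T}\le\frac12+\frac{Sn+2}{2(k-S+1)d}.$$

*Both bounds equal $\frac12+(1+o(1))\frac{Sn}{2kd}$ as $d$, $n/d$, and $kd/(Sn)$ tend to infinity.*

These theorems rest on one upper bound and two lower bounds.

**Theorem 3.** *Let $k\ge S$, $Nm\le n$, and $(N-1)m<d$. In every environment, LinHR satisfies*

$$\mathbb E[\mathcal R(T)]\le C\sqrt{AT\ell\,(Sn+k)\,\frac{Nn}{m}\,\Lambda}.$$

**Theorem 4.** *Let $D,b,H$ be positive integers with $D>d$, $bD\le n$, and $\phi:=1-\frac{k-1}{SbH}>0$. If $T\ge CSbHD^2/\phi^4$, then*

$$\mathcal R^*\ge c\,\phi^4\sqrt{1-d/D}\,\sqrt{ST}\Big(\frac T{Sb}\Big)^{1/(2H)}.$$

**Theorem 5.** *If $d\le n/2$, $Sn/d\le k\le cSn$, and $T\ge CSn^3$, then*

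$$\mathcal R^*\ge c\,\frac{Sn^2}{k\sqrt d}\sqrt{ST}.$$

*Proofs.* See Appendix V-C. ∎

**Effect of the reduced dimension.** In the first and third regimes of Theorem 1, the upper bound is attained with a single row. A larger $d$ moves the first threshold down to about $Sn/d$ and lowers the regret between the thresholds. It does not move the second threshold. Indeed, Theorem 5 with $\lfloor n/2\rfloor$ rows gives

$$\mathcal R^*\ge c\,\frac{Sn}{k}\sqrt{nST}$$

for every $d\le n/2$, whenever $3S\le k\le cSn$ and $T\ge CSn^3$.

**Trade-off between computation and regret.** With dense matrices, the total cost of re-encoding an item is proportional to $kd$. In the middle regime, the regret at a fixed value of $kd$ is proportional to $\sqrt d$. For a given re-encoding budget, narrow projections rebuilt often are therefore better in the worst case than wide ones rebuilt rarely.

**Scope.** The lower bounds apply to all policies, with unlimited computation. They also hold under the variation budget $B_T$ of [1], with $S=1+\lfloor B_T/2\rfloor$. The upper bounds cover abrupt changes only, and they use the revealed context of the played arm. The two sides differ by a factor $\sqrt A$ and by logarithms. Inside the two windows omitted from Theorem 1, we do not determine the regret up to logarithmic factors.

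## IV. Conclusion

We studied piecewise-stationary linear bandits whose adaptive contexts are scored through a rarely rebuilt projection. For a fixed number of arms and long horizons, the minimax regret has three regimes. Square-root regret needs about $n$ projection rows in total per stationary piece. The uncompressed rate needs about $n$ rebuilds per piece, even when half of the dimensions are kept. The corresponding law for gradual drift and the sharp dependence on the number of arms are not settled here.

## V. Appendix

### A. Notations

We write $\Pi_{\mathcal Y}$ for the orthogonal projector onto a subspace $\mathcal Y$. Within an epoch, $\det V_t\le(1+T/n)^n\le T^n$.

In all lower bounds, the noise is standard Gaussian and every arm other than arm 1 has context $-x_{1,t}$. Let $s_t=1$ if arm 1 is played, and $s_t=-1$ otherwise. For any real $\alpha$, the regret in round $t$ is

$$|x_{1,t}^\top\theta_t^*|-s_tx_{1,t}^\top\theta_t^*\ \ge\ \max\big\{0,\ (\operatorname{sgn}\alpha-s_t)\,x_{1,t}^\top\theta_t^*\big\}.\tag{8}$$

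The proofs of Theorems 4 and 5 use $S$ *pieces* with independent parameters. Each piece has $K$ *phases*, and each phase has $Q$ *batches* of $\tau=\lfloor T/(SKQ)\rfloor$ rounds. A phase has length $L=Q\tau$ and a piece has length $W=KL$. If $\tau\ge1$, then $T/(2S)\le W\le T/S$. Leftover rounds have zero contexts.

A phase is *interrupted* if a rebuild occurs in it after its first round. At most $k-1$ phases are interrupted. Let $I_t=1$ if the current phase has not been interrupted up to and including round $t$, and $I_t=0$ otherwise. This indicator is determined before the contexts of round $t$.

### B. Auxiliary Results

**Lemma 1** ([9, Lemma 3], rescaled). *For scores $\hat y\in[-1,1]^A$, the distribution (5) satisfies, for every $y\in[-1,1]^A$,*

$$\sum_a\pi_a\big(\max_{a'}y_{a'}-y_a\big)\le\frac{2A}\gamma+\frac\gamma4\sum_a\pi_a(\hat y_a-y_a)^2.$$

**Lemma 2** ([6, Theorem 1]). *Fix a round $s$ and put $\bar V_t=I+\sum_{j=s}^tx_jx_j^\top$. With probability at least $1-p$, for all $t\ge s$,*

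$$\Big\|\sum_{j=s}^t\eta_jx_j\Big\|^2_{\bar V_t^{-1}}\le\ln\det\bar V_t+2\ln(1/p).$$

The next three lemmas are standard. We prove the forms that we need.

**Lemma 3.** *Let $M\ne0$ be positive semidefinite on a space of dimension $D$. If each of $g_1,\dots,g_m$ is uniform on its unit sphere, with any dependence among them, then*

$$\mathbb E\Big(\sum_ig_i^\top Mg_i\Big)^{-1/4}\le2\Big(\frac D{m\operatorname{tr}M}\Big)^{1/4}.$$

*Proof.* The sum divided by $m\operatorname{tr}M$ is a convex combination of terms $(g_i^\top v)^2$, where $v$ is a unit eigenvector. By convexity, it suffices to show $\mathbb E|g_1^\top v|^{-1/2}\le2D^{1/4}$.

Let $\chi$ be the norm of an independent standard Gaussian vector in dimension $D$. Then $\chi\,g_1^\top v$ is standard normal, so

$$\mathbb E\chi^{-1/2}\cdot\mathbb E|g_1^\top v|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2.$$

Jensen's inequality gives $\mathbb E\chi^{-1/2}\ge D^{-1/4}$. ∎

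**Lemma 4.** *Start (3) in round $s$ from any $\hat\theta_s$ and $V_s\succeq I$ determined before $\eta_s$. Put $\theta=\theta_s^*$, $e_j=x_j^\top(\theta-\hat\theta_j)$, and $h_j=\|x_j\|^2_{V_j^{-1}}\le1$. With probability at least $1-2T^{-2}$, for every $t$ such that the parameter is constant in rounds $s,\dots,t-1$,*

$$\|\theta-\hat\theta_t\|_{V_t}^2+\frac12\sum_{j=s}^{t-1}\frac{e_j^2}{1+h_j}\le\|\theta-\hat\theta_s\|_{V_s}^2+2\ln\frac{\det V_t}{\det V_s}+16\ell.$$

*Proof.* Expanding (3) gives

$$\|\theta-\hat\theta_{j+1}\|^2_{V_{j+1}}-\|\theta-\hat\theta_j\|^2_{V_j}=\frac{h_j\eta_j^2-2e_j\eta_j-e_j^2}{1+h_j}.\tag{9}$$

Sub-Gaussianity gives $\mathbb Ee^{-a\eta/2}\le e^{a^2/8}$ for real $a$. It also gives $\mathbb Ee^{a'\eta^2/4}\le(1-a'/2)^{-1/2}\le e^{a'/2}$ for $a'\in[0,1]$. For predictable $a_j$ and $a_j'\in[0,1]$, Ville's inequality therefore shows that each of

$$-2\sum a_j\eta_j\le\tfrac12\sum a_j^2+8\ell,\qquad \sum a_j'\eta_j^2\le2\sum a_j'+8\ell$$

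holds at all times with probability at least $1-T^{-2}$. Take $a_j=e_j/(1+h_j)$ and $a_j'=h_j/(1+h_j)$. Sum (9) and use $a_j'\le\ln(1+h_j)=\ln(\det V_{j+1}/\det V_j)$. ∎

**Lemma 5.** *(i) If $1\le n'\le n$ and $T\ge Sn'^2$, then $\mathcal R^*\ge c\sqrt{n'ST}$ for all $d$ and $k$. (ii) If $k\le T$, then $\mathcal R^*\le C\sqrt A\,(T\sqrt{S/k}+\sqrt{kT})$ already for $d=1$.*

*Proof.* (i) Put $\tau=\lfloor T/(Sn')\rfloor\ge n'$. In each of $S$ stretches, give the first $n'$ coordinates of the parameter independent uniform values $\pm\tau^{-1/2}$, and set the others to zero. Present each of these coordinate vectors as $x_{1,t}$ for $\tau$ rounds.

Flipping one sign changes the law of the observations by Kullback–Leibler divergence at most $2$. By the Bretagnolle–Huber inequality [20], the player errs in each round with probability at least $e^{-2}/4$. Each error costs $2\tau^{-1/2}$.

(ii) Use periods of $L=\lceil T/k\rceil$ rounds. In each period, use a single row $w^\top$ and play (5) with scores $w^\top x_{a,t}$. Start from $w=0$. After a period, let $w^+$ be the projection of $w+\frac1{2L}\sum_t(r_t-w^\top x_t)x_t$ onto the unit ball.

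Let $\theta$ be the first parameter of the period. Put $e_t=x_t^\top(\theta-w)$ and $f_t=x_t^\top(\theta_t^*-\theta)$. Since $\mathbb E\|\sum_t\eta_tx_t\|^2\le L$,

$$\mathbb E\|w^+-\theta\|^2-\mathbb E\|w-\theta\|^2\le\frac{1+\mathbb E\sum_t\big[(e_t+f_t)^2-2e_t(e_t+f_t)\big]}{2L}=\frac{1+\mathbb E\sum_t(f_t^2-e_t^2)}{2L}.$$

Over the horizon, $\sum_tf_t^2\le4LS$. The reference $\theta$ changes at most $S-1$ times, and each change raises the squared distance by at most $4$. Summing gives $\mathbb E\sum_t(e_t+f_t)^2\le C(LS+k)$. Apply Lemma 1 with $\gamma=\sqrt{AT/(LS+k)}$. ∎

### C. Main Results

Lemmas 6 and 7 analyze the policy. Lemma 8 is the common tool of the lower bounds.

**Lemma 6.** *There is an event $E$ of probability at least $1-5/T$ on which LinHR restarts at most $S-1$ times and*

$$\sum_{t\text{ before halting}}(\hat y_{a_t,t}-x_t^\top\theta_t^*)^2\le CN\Theta\ell(Sn+k).$$

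*Proof.* For a segment that starts in round $s$, let $\hat\theta'$ be an auxiliary run of (3) started from $(\theta_s^*,V_s)$. Let $E$ be the event that Lemma 2 holds with $p=T^{-2}$ for every starting round, and that Lemma 4 holds for every epoch and every auxiliary run. A union bound gives the stated probability.

*The test (6).* Let $\mathcal I$ be an interval with constant parameter $\theta$. Let $\|\vartheta\|\le1$ and $v=\vartheta-\theta$. Lemma 2 gives

$$2\Big|\sum_{\mathcal I}\eta_tx_t^\top v\Big|\le\frac12\Big(4+\sum_{\mathcal I}(x_t^\top v)^2\Big)+2(n+4)\ell.$$

Therefore

$$\mathcal L_{\mathcal I}(\vartheta)-\mathcal L_{\mathcal I}(\theta)\ge\frac12\sum_{\mathcal I}(x_t^\top v)^2-7n\ell.\tag{10}$$

So $\theta$ satisfies (6) on $\mathcal I$. Moreover, every $\vartheta$ that satisfies (6) on $\mathcal I$ has $\sum_{\mathcal I}(x_t^\top v)^2\le28n\ell$.

*The test (7).* Consider an initial part of an epoch during which the parameter equals $\theta$. By Lemma 4,

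$$\sum_t\frac{e_t^2}{1+h_t}\le2+4n\ell+32\ell\le21n\ell.\tag{11}$$

Take a segment that starts in round $s$, with stored pair $(w,U)$. Put $\Delta_t=\hat\theta_t-\hat\theta_t'$, and let $e_t'$ be the errors of the auxiliary run. The difference $\Delta_t$ follows the recursion without noise. Hence $V_t\Delta_t=U\Delta_s$, and (9) applies to it with $\eta=0$. Since $U\preceq V_t$,

$$\|\Delta_t-\Delta_s\|_U^2\le\|\Delta_s\|_U^2-\|\Delta_t\|_{V_t}^2=\sum_{j=s}^{t-1}\frac{(e_j-e_j')^2}{1+h_j}.$$

Now $\hat\theta_t-w=(\Delta_t-\Delta_s)+(\hat\theta_t'-\theta)$. Lemma 4 for the auxiliary run yields

$$\|\hat\theta_t-w\|_U^2\le4\sum_{j=s}^{t-1}\frac{e_j^2}{1+h_j}+16\ln\frac{\det V_t}{\det V_s}+128\ell.$$

Summing over the $J$ segments and using (11),

$$\sum_{\text{segments}}\max_t\|\hat\theta_t-w\|_U^2\le100n\ell+128J\ell.\tag{12}$$

The unclipped score of the played arm is $x_t^\top\hat\theta_t-(\hat\theta_t-w)^\top U^{1/2}\xi_t$. Clipping only reduces its distance to $x_t^\top\theta$. There are at most $NJ$ stages. The last round of each has squared error at most $4$, and its other rounds have $\sum\|\xi_t\|^2\le\Theta$. By (11) and (12),

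$$\sum_t(\hat y_{a_t,t}-x_t^\top\theta)^2\le4NJ+84n\ell+2N\Theta(100n\ell+128J\ell)\le300N\Theta\ell(n+J).$$

*Conclusion.* We have shown that $\theta$ passes both tests until the parameter changes. Every epoch that ends in a restart therefore contains a change, so there are at most $S$ epochs.

Remove the last round of each epoch, at a total cost of at most $4S$. On the rest of the epoch, some $\vartheta$ satisfies (6) and (7). The epochs split into at most $2S$ stationary intervals in total. Combine (7) with the consequence of (10) on each such interval. The values of $J$ sum to at most $k$, which gives the bound. ∎

**Lemma 7.** *The probability that $E$ holds and LinHR halts is at most $T^{-1/2}$.*

*Proof.* Within a stage, define the positive semidefinite matrix

$$M_t=\Pi\big(\Sigma_t-\Sigma_tF^\top Z_t^{-1}F\Sigma_t\big)\Pi.$$

It is the Schur complement of the block $Z_t$ in $\Sigma_t+F^\top F$. The rank-one update formula for Schur complements gives

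$$M_{t+1}=M_t+\frac{\xi_t\xi_t^\top}{1+\|F\tilde x_t\|^2_{Z_t^{-1}}}.$$

The denominator is at most $2$. So, when a block $G$ is released, the current matrix $M$ has $\operatorname{tr}M\ge\Theta/2$. Put $Y=\operatorname{tr}(GMG^\top)$.

Hidden blocks influence no decision, and the environment sees only the played arms. We may therefore draw $G$ at the moment of its release. Its rows are then uniformly random orthonormal vectors in $\ker F$, and $M$ acts on this space. Lemma 3 and (2) give

$$\mathbb E\big[Y^{-1/4}\mid\text{past}\big]\le2\Big(\frac{2n}{m\Theta}\Big)^{1/4}=\Lambda^{-1/4}.$$

Thus, over successive releases, $X_j=\prod_{i\le j}(\Lambda/Y_i)^{1/4}$ is a nonnegative supermartingale. We keep it constant after the last release.

A release multiplies $\det(I+F\Sigma F^\top)$ by $\det(I+GMG^\top)\ge1+Y$. Between releases, this determinant does not decrease. Since $F$ has orthonormal rows, it is at most $\det(I+\Sigma)=\det V/\det U$. These ratios telescope within an epoch. On $E$ there are at most $S$ epochs, so

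$$\prod_i(1+Y_i)\le T^{Sn}.$$

If the policy halts on $E$, at least $k-S+1$ segments have ended after $N$ releases each. For $j=(k-S+1)N$, we then have $X_j\ge(T^{Sn+2}/T^{Sn})^{1/4}=\sqrt T$. Markov's inequality completes the proof. ∎

**Lemma 8 (Confined attack).** *Let $u$ be a unit vector, let $\mathcal V\perp u$ be a subspace of dimension $D\ge1$, and let $R>0$. Suppose that*

$$0<\varepsilon\le\tfrac14,\qquad Q\ge4/\varepsilon,\qquad \tau\ge32D(D+Q)/\varepsilon^2.$$

*Put $\rho=2R/\sqrt{\varepsilon Q}\le R$. There is a strategy for one phase that uses only these inputs, fresh randomness, and the signs $s_t$. It presents as $x_{1,t}$ any prescribed fixed positive multiple of a vector $y_t$ with the following properties.*

1. *The coefficient $\alpha_t=u^\top y_t$ is uniform on $[-1,1]$ and independent of the past. The vector $y_t-\alpha_tu$ lies in $\mathcal V$ and has norm at most $3R$.*
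2. *All the $y_t$ lie within distance $2\rho$ of a random subspace of dimension at most $Q$.*
3. *Let $P$ be the projection in the first round. If $P(u+v^*)=0$ for some $v^*\in\mathcal V$ with $\|v^*\|\le R$, then, conditionally on everything fixed at the start of the phase,*

$$\mathbb E\sum_tI_ts_t\alpha_t\le\varepsilon L.$$

*Proof.* *The strategy.* Set $y_t=\alpha_t(u+v_t)+\nu_t$. The vector $v_t\in\mathcal V$ is determined by the past. The noise $\nu_t$ is fresh, and its coordinates in an orthonormal basis of $\mathcal V$ are independent. Each is $\rho/\sqrt D$ times a variable with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Thus $\|\nu_t\|\le\rho$.

Let $\varphi$ be the density of $\nu_t$, and put $\zeta_t=-\nabla\ln\varphi(\nu_t)$. The coordinates of $\zeta_t$ are independent and centered, with variance $10D/\rho^2$. Define

$$g_t=s_t\,\frac{1-\alpha_t^2}2\,\zeta_t,\qquad\text{so that}\qquad\mathbb E\|g_t\|^2\le4D^2/\rho^2.$$

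Batch $i$ has a center $o_i$. It starts from $v_t=o_i$ and runs projected gradient descent with gradients $g_t$ on the ball of radius $\rho$ around $o_i$ in $\mathcal V$. The step size is $\mu=\rho^2/(2D\sqrt\tau)$. The usual telescoping bound [21] shows that every $v$ in this ball satisfies

$$\sum_{t\in i}g_t^\top(v_t-v)\le\Xi_i:=\frac{\rho^2}{2\mu}+\frac\mu2\sum_{t\in i}\|g_t\|^2,\qquad\mathbb E\,\Xi_i\le2D\sqrt\tau.\tag{13}$$

Put $\beta_i=\sum_{t\in i}s_t\alpha_t\le\tau$, and define the convex functions

$$f_i(v)=\max\Big\{0,\ \beta_i-\sum_{t\in i}g_t^\top(v_t-v)\Big\},\qquad \Phi_i(v)=\frac\tau{\rho^2}\|v\|^2+\sum_{i'<i}f_{i'}(v).$$

The center $o_i$ minimizes $\Phi_i$ over $\{v\in\mathcal V:\|v\|\le R\}$. All minima below are over this set.

Property 1 follows from $\|v_t\|\le2R$. Property 2 holds for the span of the vectors $u+o_i$.

*An identity.* Condition on the past and on the player's randomness, and suppose that $I_t=1$. Put $q=v_t-v^*$. Since $Py_t=P(\nu_t+\alpha_tq)$, we have $s_t=\psi(\nu_t+\alpha_tq)$ for some function $\psi$. Hence

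$$\bar\psi(\alpha):=\mathbb E[s_t\mid\alpha_t=\alpha]=\int\psi(\nu)\,\varphi(\nu-\alpha q)\,d\nu.$$

The density $\varphi$ is continuously differentiable with compact support. So $\bar\psi'(\alpha)=\mathbb E[s_t\zeta_t^\top q\mid\alpha_t=\alpha]$. Integration by parts gives

$$\int_{-1}^1\alpha\,\bar\psi(\alpha)\,d\alpha=\int_{-1}^1\frac{1-\alpha^2}2\,\bar\psi'(\alpha)\,d\alpha.$$

Consequently, $m_t=I_t\big(s_t\alpha_t-g_t^\top(v_t-v^*)\big)$ is a martingale difference. Since $\|q\|\le3R$, $R/\rho\le\sqrt Q/4$, and $Q\ge16$,

$$(\mathbb Em_t^2)^{1/2}\le1+\frac{3R\sqrt{10D}}{2\rho}\le2\sqrt{DQ}.$$

*Progress of the centers.* Strong convexity gives $\Phi_i(v)\ge\min\Phi_i+\tau\|v-o_i\|^2/\rho^2$. If $\|v-o_i\|>\rho$, the last term is at least $\beta_i$. Otherwise, (13) gives $f_i(v)\ge\beta_i-\Xi_i$. In both cases,

$$\min\Phi_{i+1}\ge\min\Phi_i+\beta_i-\Xi_i.$$

Sum this over the batches completed without interruption, and bound the final minimum by the value at $v^*$. In these batches, $f_i(v^*)\le|\sum_{t\in i}m_t|$. An interrupted batch contributes at most $\tau$. Therefore

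$$\sum_tI_ts_t\alpha_t\le\tau+\frac{\tau R^2}{\rho^2}+\sum_{i=1}^Q\Big(\Xi_i+\Big|\sum_{t\in i}m_t\Big|\Big).$$

Each of the first two terms is at most $\varepsilon L/4$. The expectation of the last sum is at most $2Q\sqrt\tau\,(D+\sqrt{DQ})\le\varepsilon L/2$. ∎

#### 1) Proof of Theorem 3

Apply Lemma 1 in every round before halting. On the complement of $E$, the total squared error is at most $4T$. Lemmas 6 and 7 give

$$\mathbb E[\mathcal R(T)]\le\frac{2AT}\gamma+C\gamma N\Theta\ell(Sn+k)+2T\Big(\frac5T+\frac1{\sqrt T}\Big).$$

Substituting (2) proves the theorem. ∎

#### 2) Proof of Theorem 4

Set

$$K=bH,\quad\varepsilon=\frac\phi8,\quad Q=\Big\lceil\frac4\varepsilon\Big\rceil,\quad\lambda=\Big(\frac Wb\Big)^{1/(2H)},\quad\kappa=\Big(\frac\varepsilon6\Big)^2\sqrt{1-\frac dD}.$$

The assumption on $T$ gives the condition on $\tau$ in Lemma 8. Up to a constant factor, the claim is $\mathcal R^*\ge c\phi^2\kappa\lambda S\sqrt W$. If $\phi\kappa\lambda<128$, this follows from Lemma 5(i) with $n'=1$. So assume $\phi\kappa\lambda\ge128$. In particular, $\lambda\ge2$.

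*The environment.* Fix mutually orthogonal subspaces $\mathcal E_1,\dots,\mathcal E_b$ of dimension $D$. In each piece, draw independent vectors $\omega_{j,h}$ uniformly from the unit ball of $\mathcal E_j$. Put

$$\theta=\sum_{j=1}^b\sum_{h=1}^H\sigma_h\omega_{j,h},\qquad\sigma_h=\frac{\varepsilon\lambda^{1-h}}{4\sqrt b}.$$

Then $\|\theta\|\le\varepsilon/2$. Index the phases by $(j,h)$, in order of increasing $h$.

In phase $(j,h)$, let $\bar\theta=\sum_{h'\le h}\sigma_{h'}\omega_{j,h'}$ and $R=\|\bar\theta\|/(\kappa\sigma_h)$. If $R<1$, use zero contexts. Otherwise, apply Lemma 8 with $u=\bar\theta/\|\bar\theta\|$ and $\mathcal V=\mathcal E_j\cap u^\perp$, and present

$$x_{1,t}=\lambda^{h-H}y_t/(4R).$$

This context has norm at most $\lambda^{h-H}\le1$. Since $\lambda^H=\sqrt{W/b}$,

$$x_{1,t}^\top\bar\theta=\frac{\kappa\varepsilon\lambda}{16\sqrt W}\,\alpha_t,\qquad|x_{1,t}^\top(\theta-\bar\theta)|\le\frac\varepsilon{2\sqrt W}.\tag{14}$$

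*Most phases are vulnerable.* Let $P$ be the first projection of the phase, and let $\Pi_0$ project onto $\mathcal E_j\cap\ker P$. Its rank is at least $D-d$. Call the phase *vulnerable* if $\|\Pi_0\bar\theta\|\ge\kappa\sigma_h$. In that case $R\ge1$, and

$$v^*=\Pi_0u/\|\Pi_0u\|^2-u$$

satisfies the hypothesis of property 3.

Before phase $(j,h)$, the vector $\omega_{j,h}$ enters the interaction only through the reward means. It changes each mean by at most $\sigma_h\lambda^{h-1-H}=\varepsilon/(4\sqrt W)$. Deleting it from these means changes the joint law by Kullback–Leibler divergence at most $\varepsilon^2/32$. By Pinsker's inequality, the total variation distance is at most $\varepsilon/8$.

After this deletion, $\omega=\omega_{j,h}$ is independent of $P$ and the other components. Anderson's inequality [22] states that translating a uniform point of a ball cannot increase its probability of lying in a symmetric convex set. So the phase fails to be vulnerable with probability at most $\mathbb P(\|\Pi_0\omega\|<\kappa)$.

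Since $\mathbb E\|\omega\|^{-1/2}\le4/3$, Lemma 3 gives $\mathbb E\|\Pi_0\omega\|^{-1/2}\le3(1-d/D)^{-1/4}$. By Markov's inequality, $\mathbb P(\|\Pi_0\omega\|<\kappa)\le\varepsilon/2$. In the original process, each phase is therefore vulnerable with probability at least $1-\varepsilon$.

*The regret.* At most $k-1$ phases are interrupted, so $\sum_tI_t\ge\phi SW$. Let $\sum'$ run over the rounds of vulnerable phases. Then $\mathbb E\sum'I_t\ge(\phi-\varepsilon)SW$. Using $\mathbb E|\alpha_t|=1/2$ and Lemma 8,

$$\mathbb E{\sum}'I_t\big(|\alpha_t|-s_t\alpha_t\big)\ge\Big(\frac{\phi-\varepsilon}2-\varepsilon\Big)SW\ge\frac{\phi SW}4.$$

By (8) and (14), the expected regret is at least

$$\varepsilon S\sqrt W\Big(\frac{\phi\kappa\lambda}{64}-1\Big)\ge\frac{\varepsilon\phi\kappa\lambda}{128}\,S\sqrt W.\qquad∎$$

#### 3) Proof of Theorem 5

The assumptions imply $n\ge2/c$, so a small enough $c$ makes $n$ as large as we need. Set

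$$\varepsilon_0=10^{-10},\quad K=\Big\lceil\frac{64k}S\Big\rceil,\quad Q=\Big\lfloor\frac{\varepsilon_0n}K\Big\rfloor,\quad R=34\sqrt{\frac dn}<25.$$

We use Lemma 8 with $\varepsilon=1/4$, so $\rho=4R/\sqrt Q$. For small $c$ and large $C$, we have $16\le Q\le d$ and $\tau\ge1024n^2$, and the lemma applies. Put

$$\sigma^2=\frac{\varepsilon_0n}{4\rho^2W},\qquad\delta=\frac\sigma{12}\sqrt{\frac nK}.$$

Since $Q\le d$ and $W\ge n^3$, we have $n\sigma^2\le1/4$.

We analyze one piece conditionally on the earlier ones. At first we let $\theta\sim\mathcal N(0,\sigma^2I)$. Step 5 restores the constraint $\|\theta\|\le1$.

*Step 1: The environment.* At the start of phase $j$, the environment draws a *hint* $\theta+\sigma\sqrt K\,g$, where $g$ is a fresh standard Gaussian vector. Its contexts will depend on $\theta$ only through hints and rewards.

Condition on all earlier hints, contexts, and rewards, on the player's randomness, and on the randomness used so far by Lemma 8. The posterior of $\theta$ is Gaussian, and the environment can compute it. Denote it by $\mathcal N(\mu_j,\Omega_j)$ before hint $j$ and by $\mathcal N(\mu_j^+,\Omega_j^+)$ after it. If $\Gamma_j$ is the sum of $x_tx_t^\top$ over the first $j-1$ phases, then

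$$\Omega_j^{-1}=\frac{1+(j-1)/K}{\sigma^2}\,I+\Gamma_j,\qquad(\Omega_j^+)^{-1}=\frac{1+j/K}{\sigma^2}\,I+\Gamma_j.$$

Let $\Delta=\mu_j^+-\mu_j$, and let $\Delta^\perp$ be its component orthogonal to $\mu_j$. Apply Lemma 8 with $u=\Delta^\perp/\|\Delta^\perp\|$ and $\mathcal V=\{\mu_j,u\}^\perp$. Present $x_{1,t}=y_t/76$, which has norm at most one. By construction,

$$y_t^\top\mu_j^+=\alpha_t\|\Delta^\perp\|.\tag{15}$$

*Step 2: The rewards expose few directions.* By property 2, all contexts of the piece lie within $2\rho$ of a subspace of dimension at most $KQ\le\varepsilon_0n$. Hence all but the largest $KQ$ eigenvalues of $\Gamma_j$ sum to at most $4\rho^2W$. Writing $\lambda_i$ for the ordered eigenvalues,

$$\sum_i\min\{1,\sigma^2\lambda_i(\Gamma_j)\}\le2\varepsilon_0n\qquad(1\le j\le K+1).\tag{16}$$

The law of total variance gives $\mathbb E\|\mu_{j+1}-\mu_j^+\|^2=\mathbb E[\operatorname{tr}\Omega_j^+-\operatorname{tr}\Omega_{j+1}]$. With $p=(1+j/K)/\sigma^2$, this difference of traces equals

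$$\sum_i\Big(\frac1{p+\lambda_i(\Gamma_j)}-\frac1{p+\lambda_i(\Gamma_{j+1})}\Big).$$

Since $\lambda_i(\Gamma_j)\le\lambda_i(\Gamma_{j+1})$, replacing $p$ by $\sigma^{-2}$ can only increase it. The resulting terms telescope in $j$, and (16) gives

$$\sum_{j=1}^K\mathbb E\|\mu_{j+1}-\mu_j^+\|^2\le2\varepsilon_0n\sigma^2.\tag{17}$$

*Step 3: The kernel is close to $u$.* Let $P$ be the first projection of phase $j$. Let $\mathcal Y$ be spanned by its rows and $\mu_j$, so $\dim\mathcal Y\le d+1$. This subspace is determined by the information available before the hint. Given that information, $\Delta$ is centered Gaussian with covariance

$$\Omega_j-\Omega_j^+=\Omega_j^2(\Omega_j+K\sigma^2I)^{-1}\preceq(\sigma^2/K)\,I.$$

By (16), all but $2\varepsilon_0n$ eigenvalues of $\Omega_j$ are at least $\sigma^2/3$. The corresponding eigenvalues of the covariance are at least $\sigma^2/(18K)$. Since $n-d-1-2\varepsilon_0n\ge n/4$,

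$$\mathbb E\|\Pi_{\mathcal Y}\Delta\|^2\le\frac{2d\sigma^2}K,\qquad\mathbb E\|\Pi_{\mathcal Y^\perp}\Delta\|^2\ge\frac{n\sigma^2}{72K}=2\delta^2.$$

The variance of the second squared norm is at most $2n\sigma^4/K^2$. For large $n$, the inequalities of Markov and Chebyshev show that, with probability at least $1/2$,

$$\|\Pi_{\mathcal Y}\Delta\|^2\le8d\sigma^2/K\qquad\text{and}\qquad\|\Pi_{\mathcal Y^\perp}\Delta\|\ge\delta.$$

Call such a phase *vulnerable*. In a vulnerable phase, $\|\Delta^\perp\|\ge\delta$. The vector $v^*=\Pi_{\mathcal Y^\perp}u/\|\Pi_{\mathcal Y^\perp}u\|^2-u$ lies in $\mathcal V$ and satisfies $P(u+v^*)=0$. Moreover,

$$\|v^*\|=\frac{\|\Pi_{\mathcal Y}u\|}{\|\Pi_{\mathcal Y^\perp}u\|}\le\frac{\|\Pi_{\mathcal Y}\Delta\|}{\|\Pi_{\mathcal Y^\perp}\Delta\|}\le\sqrt{\frac{1152\,d}n}\le R.$$

*Step 4: The regret of a piece.* Define the nonnegative variable

$$X=76\cdot(\text{regret in the piece})+\delta L\cdot(\text{number of its interrupted phases}).$$

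In a vulnerable phase, Lemma 8 gives

$$\mathbb E\Big[\sum_tI_t\big(|\alpha_t|-s_t\alpha_t\big)+L\,\mathbf 1\{\text{interrupted}\}\Big]\ge\frac L2-\frac L4=\frac L4.$$

Apply (8) to the rounds with $I_t=1$ in vulnerable phases. Conditioning on the information at the end of phase $j$ replaces $\theta$ by $\mu_{j+1}$. With (15), we obtain

$$\mathbb EX\ge\frac{\delta W}8-2\sum_j\sum_{t\in j}\mathbb E\big|y_t^\top(\mu_{j+1}-\mu_j^+)\big|.$$

We have $\mathbb E|u^\top(\mu_{j+1}-\mu_j^+)|\le\sigma$ because $\Omega_j^+\preceq\sigma^2I$. Also, $\|y_t-\alpha_tu\|\le75$. By (17), the Cauchy–Schwarz inequality, and $K\le\varepsilon_0n$, the double sum is at most

$$W\sigma\Big(1+75\sqrt{2\varepsilon_0n/K}\Big)\le1296\sqrt{\varepsilon_0}\,\delta W.$$

Hence $\mathbb EX\ge\delta W/16$.

*Step 5: Truncation and summation.* Since $n\sigma^2\le1/4$, Gaussian concentration gives $\mathbb P(\|\theta\|>1)\le e^{-n/2}$. Also, $X\le(152\|\theta\|+\delta)W$ and $\delta\ge\sigma/12$. For large $n$, the Cauchy–Schwarz inequality yields

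$$\mathbb E\big[X\mathbf 1\{\|\theta\|>1\}\big]\le153\,\sigma\sqrt n\,We^{-n/4}\le\delta W/32.$$

Now draw $\theta$ conditioned on $\|\theta\|\le1$, and keep the same rule for generating contexts. This environment is admissible, and it has $\mathbb EX\ge\delta W/32$ in each piece. Fewer than $k\le SK/64$ phases are interrupted in total. Therefore

$$76\,\mathbb E[\mathcal R(T)]\ge\frac{\delta SW}{32}-\delta Lk\ge\frac{\delta SW}{64}.$$

Finally, $\sigma^2\ge cn^2Q/(dW)$, $Q\ge cn/K$, and $K\le65k/S$. It follows that

$$\delta SW\ge c\,\frac{Sn^2\sqrt W}{K\sqrt d}\ge c\,\frac{Sn^2}{k\sqrt d}\sqrt{ST}.\qquad∎$$

#### 4) Proof of Theorem 1

*First regime.* Apply Theorem 4 with $D=2d$, $H=1$, and $b=\lceil2k/S\rceil$. Either $b=1$ or $b\le4k/S$, so $bD\le n$. Also, $\phi\ge1/2$. This gives $\mathcal R^*\ge cT/\sqrt b\ge c\Psi$. The upper bound follows from $\mathcal R^*\le2T$ and Lemma 5(ii), because $k\le Sn\le\sqrt{ST}$.

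*Second regime.* The lower bound is Theorem 5. For the upper bound, take $N=\lceil4Sn\ell/k\rceil$ and $m=\lfloor d/N\rfloor$. Then $N\le8Sn\ell/k\le d$ and $m\ge d/(2N)$. Since $k-S+1\ge k/2$, we have $\Lambda\le e$. Theorem 3 gives

$$\mathcal R^*\le C\sqrt{AT\ell\cdot Sn\cdot N^2n/d}\le C\sqrt A\,\ell^{3/2}\Psi.$$

*Third regime.* The lower bound is Lemma 5(i) with $n'=n$. For the upper bound, run LinHR with budget $\lceil4Sn\ell\rceil\le k$, $N=1$, and $m=n$. It uses a single row, and again $\Lambda\le e$. Theorem 3 gives $\mathcal R^*\le C\ell\sqrt{AnST}$. ∎

#### 5) Proof of Theorem 2

For the upper bound, apply Theorem 3 with $N=d$ and $m=1$. For the lower bound, apply Theorem 4 with $D=d+1$, the stated $b$, and $H=\lceil k/(Sb)\rceil$. Then $\phi$ is positive and does not depend on $T$. ∎

## References

[1] S. Ghoorchian, E. Kortukov, and S. Maghsudi, "Bayesian non-stationary linear bandits for large-scale recommender systems," arXiv:2202.03167.

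[2] X. Yu, M. R. Lyu, and I. King, "CBRAP: Contextual bandits with random projection," *AAAI*, 2017.

[3] I. Kuzborskij, L. Cella, and N. Cesa-Bianchi, "Efficient linear bandits through matrix sketching," *AISTATS*, 2019.

[4] D. Wen, H. Yin, X. Zhang, P. Zhao, L. Zhang, and Z. Wei, "Revisiting matrix sketching in linear bandits: Achieving sublinear regret via dyadic block sketching," *ICLR*, 2026.

[5] C. Riquelme, G. Tucker, and J. Snoek, "Deep Bayesian bandits showdown," *ICLR*, 2018.

[6] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[7] S. Agrawal and N. Goyal, "Thompson sampling for contextual bandits with linear payoffs," *ICML*, 2013.

[8] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

[9] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

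[10] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170, 2026.

[11] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[12] Z. Hu, Y. Yao, J. Zhang, and Z. Zhou, "Dynamic regret for non-stationary linear bandits via misspecification reductions," arXiv:2607.02891, 2026.

[13] Y. Ruan, J. Yang, and Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," *STOC*, 2021.

[14] L. Chen, Q. Yu, H. Lawrence, and A. Karbasi, "Minimax regret of switching-constrained online convex optimization: No phase transition," *NeurIPS*, 2020.

[15] M. Hardt and D. P. Woodruff, "How robust are linear sketches to adaptive inputs?" *STOC*, 2013.

[16] S. Ahmadian, E. Cohen, and U. Stemmer, "The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation," arXiv:2507.16345, 2025.

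[17] E. Cohen and U. Stemmer, "No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches," arXiv:2610.25008, 2026.

[18] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[19] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev, "A framework for adversarially robust streaming algorithms," *PODS*, 2020.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[21] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[22] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.
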